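# An Inf-Convolution BV type model for dynamic emission tomography: sharp conditions on the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spatio-temporal infimal-convolution model of Bergounioux and Papoutsellis with positive Lipschitz weights, the Radon transform and the Poisson likelihood. The data are finite measures, and minimality is expressed through differences of energies. We introduce a geometric condition on the back-projection, called diffuseness, which holds for all integrable functions and for many singular measures. We prove that the problem is solvable for all data dominated by $g$ if and only if $g$ is diffuse. Along diffuse data converging weakly to a positive integrable function, the solutions converge for every regularization parameter if and only if the data are uniformly diffuse. For $n$ independent events with a bounded positive density, sorted into bins of size $h_n\to0$, this convergence holds almost surely if and only if $nh_n\to\infty$.

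**Key words.** Inf-convolution, total variation, PET, measure data, well-posedness

**AMS subject classifications.** 49J45, 65J20, 44A12

## 1. Introduction.

The purpose of this paper is to determine for which data the dynamic emission tomography model of Bergounioux and Papoutsellis [2] is well posed. The model couples the Kullback–Leibler (KL) divergence with an infimal convolution of space-time total variations, of the kind introduced by Holler and Kunisch [10]. In [2, Theorems 3.1–3.3 and 4.3], existence and uniqueness are obtained for bounded data $g$ with $\inf g>0$. Stability is obtained for perturbations that tend to zero in the KL sense, provided the logarithm of the sinogram of the solution is bounded.

The theory of KL fidelities is developed further in [14, 9, 3]. In the general framework of Holler, Huber and Knoll [9, Proposition 2.2 and Corollary 2.7], existence requires a finite energy, and stability requires convergence in the discrepancy together with a continuity assumption. Finely binned photon counts do not fit this setting, since they approach their mean only weakly. Point process data are treated by Hohage and Werner [8] and, with optimal transport regularization, by Mauritz and Wirth [12]. These works rely on smoothing forward operators, whereas the frame-by-frame Radon transform does not smooth in time. We know of no earlier necessary and sufficient condition on the data for the present model.

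Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz open set. We write $Q=(0,T)\times\Omega$, $\mathcal X=BV(Q)$, and $\mathcal X_+$ for its nonnegative cone. The problem reads
$$(\mathcal P_g)\qquad \inf_{u\in\mathcal X_+}\ \mathcal N(u)+\int_\Sigma\mathcal Ru\,dy-\int_\Sigma\log\mathcal Ru\,dg ,$$
with the following ingredients.

- **The regularizer** is $\mathcal N(u)=F_\lambda\#F_\mu(u)=\inf_{v\in\mathcal X}F_\lambda(u-v)+F_\mu(v)$, where
$$F_\alpha(u)=\int_0^T TV_x[\alpha_1u](t)\,dt+\int_\Omega TV_t[\alpha_2u](x)\,dx .$$
The weights $\lambda_1,\lambda_2,\mu_1,\mu_2$ are positive Lipschitz functions on $[0,T]$.

- **The datum** $g$ is a finite nonnegative Borel measure, of mass $\|g\|$, on the set $\Sigma$ of those $y=(t,\theta,s)\in(0,T)\times\mathcal S^{d-1}\times\mathbb R$ for which $H_y=\{x\cdot\theta=s\}$ meets $\Omega$. Weak convergence of data is tested against bounded continuous functions.

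- **The Radon transform** of $u\ge0$ is $\mathcal Ru(y)=\int u^\vee d\kappa_y$. Here $\kappa_y$ is the restriction of $\mathcal H^{d-1}$ to $\{t\}\times(H_y\cap\Omega)$, and $u^\vee$ is the approximate upper limit of $u$. Thus $\mathcal Ru$ is defined at every point. The back-projection of a measure $\nu$ is the measure $\mathcal R^*\nu=\int\kappa_y\,d\nu(y)$ on $Q$.

With $c_0=|\mathcal S^{d-1}|$, the first two terms of $(\mathcal P_g)$ add up to
$$G(u)=\mathcal N(u)+c_0\|u\|_1 .$$
The third term can be infinite even when $g\in L^1$. We therefore compare energies through their differences, as is done for log-optimal portfolios [11].

**Definition 1.1.** A function $u\in\mathcal X_+$ is a *solution* of $(\mathcal P_g)$ if $0<\mathcal Ru<\infty$ $g$-a.e. and, for every $v\in\mathcal X_+$,
$$\int_\Sigma\log\frac{\mathcal Rv}{\mathcal Ru}\,dg\le G(v)-G(u),\tag{1.1}$$
the positive part of the integrand being integrable.

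If $g$ is a function and $\mathcal N+D_{KL}(g,\mathcal R\,\cdot)$ is finite somewhere on $\mathcal X_+$, the solutions are exactly the minimizers of this functional. Our condition on the data is the following.

**Definition 1.2.** A family of data is *uniformly diffuse* if for every $\varepsilon>0$ there is $r_0\in(0,1]$ such that each member $g$ admits a measure $0\le g'\le g$ with
$$\|g-g'\|\le\varepsilon,\qquad \mathcal R^*g'(B(z,r))\le\varepsilon r^d\quad\text{for all }z\in\mathbb R^{d+1},\ r\le r_0 .\tag{1.2}$$
A datum $g$ is *diffuse* if $\{g\}$ is uniformly diffuse.

The weights do not appear in this condition. We prove the following results.

- **Existence** (Theorems 3.1 and 4.1). There is a solution for every datum $0\le\tilde g\le g$ if and only if $g$ is diffuse. Hence, among the classes of data that are stable under discarding part of the mass, the diffuse measures form the largest one on which existence holds.
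- **Uniqueness** (Theorem 3.2). It suffices that $g$ have a positive absolutely continuous part over a set of directions of positive measure.
- **Stability** (Theorems 3.3 and 4.2). Weak convergence and uniform diffuseness of the data suffice, with no assumption on the solution. For diffuse data with a positive integrable weak limit, uniform diffuseness is also necessary for stability at all values of the regularization parameter.

These results concern the Poisson fidelity; we do not revisit the $L^q$ fidelities of [2]. Uniqueness always refers to $u$, since the optimal splitting of $u$ need not be unique (take $\lambda=\mu$).

The main difficulty is the necessity part of the existence theorem. We thin the datum in time at infinitely many scales, until no BV function can be optimal. This is inspired by Delaware's construction of sets whose Hausdorff measure and content agree [5]; see also [6]. The truncation argument in Lemma 4.2 is related to the semicontinuity arguments of [4, 15].

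Section 2 collects the tools and the optimality conditions. Section 3 proves well-posedness. Section 4 proves the converse statements by duality and treats binned counts.

## 2. Preliminaries.

We refer to [1] for BV functions. The Borel function $u^\vee$ is monotone, positively homogeneous and subadditive in $u\geq 0$, and $(u+v)^\vee=u^\vee+v$ if $v$ is continuous. Functions in $W^{1,1}(Q)$ have a finite approximate limit $\mathcal H^d$-a.e.

We denote by $\mathcal L$ the set of nonnegative Lipschitz functions on $\overline Q$. It is dense in the nonnegative cone of $W^{1,1}(Q)$. Every $u\in\mathcal X_+$ is an $L^1$ limit of functions $\varphi\in\mathcal L$ with $\|\varphi\|_{BV}\le\|u\|_{BV}+1$. We use two classical results.

**Theorem 2.1.**

(a) ([13], [16, Section 5.12].) *If a measure $\sigma$ on $\mathbb R^{d+1}$ satisfies $\sigma(B(z,r))\le Kr^d$ for all balls, then $\sigma$ vanishes on $\mathcal H^d$-null sets, and $\int v^\vee d\sigma\le C_dK\,TV(v)$ for all nonnegative $v\in BV(\mathbb R^{d+1})$.*

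(b) ([4, Theorem 3.3].) *For every $w\in\mathcal X$ there are $w_k\in W^{1,1}(Q)$ with $w_k\ge w$ a.e., $w_k\to w$ in $L^1$ and $TV(w_k)\to TV(w)$.*

Part (a) is usually stated for the mean of the upper and lower approximate limits, which changes the constant by a factor of at most two.

### 2.1. The $F_\lambda\#F_\mu$ regularizer.

From now on $\alpha$ stands for $\lambda$ or $\mu$. By slicing,
$$F_\alpha(w)=\int_Q\frac{\alpha_1}{\alpha_2}\,d|D_x(\alpha_2w)|+|D_t(\alpha_2w)|(Q).\tag{2.1}$$
So $F_\alpha$ is an $L^1$-lower semicontinuous seminorm, comparable to $TV(\alpha_2w)$. Note that it vanishes on $1/\alpha_2$, and in general not on constants. We set $\mathcal Z=\operatorname{span}\{1/\lambda_2,1/\mu_2\}$.

**Lemma 2.1.**

(a) *$G$ is an equivalent norm on $\mathcal X$ and is $L^1$-lower semicontinuous. Every $u\in\mathcal X$ splits as $u^\lambda+u^\mu$ with $\mathcal N(u)=\sum_\alpha F_\alpha(u^\alpha)$ and $\|u^\alpha\|_{BV}\le CG(u)$.*

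(b) *For $w\in\mathcal X$ and $\varepsilon>0$ there is $\varphi\in W^{1,1}(Q)$ with $\varphi>w$ a.e., $\|\varphi-w\|_1\le\varepsilon$ and $F_\alpha(\varphi)\le F_\alpha(w)+\varepsilon$.*

(c) *For $w\in\mathcal X$ and $\varphi\in W^{1,1}(Q)$,*
$$F_\alpha(\min(w,\varphi))+F_\alpha((w-\varphi)_+)\le F_\alpha(w)+C\int_{\{w\ge\varphi\}}|\nabla(\alpha_2\varphi)| .$$

*Proof.* (a) Consider a splitting of $u$ of cost $e$. By the Poincaré inequality, each part is the sum of a multiple of $1/\alpha_2$ and a function of BV norm at most $Ce$. The two multiples add up to an element of $\mathcal Z$ of $L^1$ norm at most $C(e+\|u\|_1)$. This element can be rewritten as $c/\lambda_2+c'/\mu_2$ with $|c|+|c'|\le C(e+\|u\|_1)$. We obtain a splitting of the same cost whose parts have BV norm at most $C(e+\|u\|_1)$. The assertions follow from $\mathcal N\le F_\lambda\le C\|\cdot\|_{BV}$, compactness in $L^1$, and the semicontinuity of $F_\alpha$.

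(b) Apply Theorem 2.1(b) to $\alpha_2w$, add a small positive constant and divide by $\alpha_2$. Then use Reshetnyak's continuity theorem [1, Theorem 2.39] in (2.1).

(c) For $w\in W^{1,1}$ this is the triangle inequality on $\{w>\varphi\}$ in (2.1). In general, approximate $w$ as in (b) by a sequence $w_k$ that also converges a.e. Use semicontinuity on the left, and $\limsup_k\chi_{\{w_k\ge\varphi\}}\le\chi_{\{w\ge\varphi\}}$ on the right. □

**Lemma 2.2.** *Let $\sigma$ be a finite nonnegative measure on $Q$.*

(a) *If $\sigma(B(z,r))\le\varepsilon r^d$ for all $z$ and all $r\le r_0\le1$, then*
$$\int v^\vee d\sigma\le C\varepsilon\big(\|v\|_{BV}+r_0^{-1}\|v\|_1\big),\qquad v\in\mathcal X_+,\tag{2.2}$$
*and $v\mapsto v^\vee$ is linear and bounded from $W^{1,1}(Q)$ to $L^1(\sigma)$.*

(b) *If $\int v\,d\sigma\le a\,TV(v)+b\|v\|_1$ on $\mathcal L$, then $\sigma(B(z,r))\le C(ar^d+br^{d+1})$.*

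(c) *Let $\Phi$ be $F_\alpha+c\|\cdot\|_1$ or $\mathcal N+c\|\cdot\|_1$, with $c\ge0$. If $\int v\,d\sigma\le\Phi(v)$ on $\mathcal L$, then $\int v^\vee d\sigma\le\Phi(v)$ on $\mathcal X_+$.*

*Proof.* (a) Extend $v$ to a nonnegative function on $\mathbb R^{d+1}$, with control of its $L^1$ and BV norms. Take a partition of unity subordinate to balls of radius $r_0$ with bounded overlap, with gradients at most $C/r_0$. The restriction of $\sigma$ to each ball satisfies Theorem 2.1(a) with $K=\varepsilon$, and summing gives (2.2). Linearity on $W^{1,1}$ holds because $\sigma$ vanishes on $\mathcal H^d$-null sets.

(b) Test with $(2-|\cdot-z|/r)_+$.

(c) By (b), (a) and density, the inequality holds for nonnegative $W^{1,1}$ functions. Given $v\in\mathcal X_+$, apply Lemma 2.1(b) to $v$, or to both parts of an optimal splitting. This gives $\varphi\in W^{1,1}$ with $\varphi\ge v$ and $\Phi(\varphi)\le\Phi(v)+\varepsilon$. Since $v^\vee\le\varphi^\vee$, the claim follows. □

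### 2.2. Diffuse data.

The back-projection of a bounded function is a bounded function. By truncation, every nonnegative $g\in L^1(\Sigma)$ is diffuse, and bounded equi-integrable families are uniformly diffuse. Likewise, if $g$ is diffuse, so is every finite measure $\tilde g\ll g$, and the family $\{0\le\tilde g\le g\}$ is uniformly diffuse.

**Lemma 2.3.**

(a) *A diffuse datum $g$ charges no set $\{t=t_0\}$ and no set $\{y:H_y=H\}$. For $v\in\mathcal L$, the bounded function $\mathcal Rv$ is continuous at $g$-almost every point.*

(b) *The weak limit of a uniformly diffuse sequence satisfies (1.2) with the same $\varepsilon$ and $r_0$.*

*Proof.* (a) The intersection $Z$ of $Q$ with an affine hyperplane of $\mathbb R^{d+1}$ is covered by $Cr^{-d}$ balls of radius $r$. Hence $\mathcal R^*g(Z)\le C\varepsilon$ for every $\varepsilon$. Since $\kappa_y(Q)>0$ on $\Sigma$, the first assertion follows. By dominated convergence, $\mathcal Rv$ is continuous at $y$ unless $\mathcal H^{d-1}(H_y\cap\partial\Omega)>0$. This occurs for at most countably many hyperplanes.

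(b) A weakly convergent sequence $g_n$ is tight. So a subsequence of the $g_n'$ converges weakly to some $g'\le g$ with $\|g-g'\|\le\varepsilon$. For an open ball $B$, the map $y\mapsto\kappa_y(B)$ is lower semicontinuous by Fatou's lemma, so the bound passes to the limit. □

**Remark 2.1.** Diffuse data may be singular. One example is a single rotating projection, that is, an integrable density $\rho(t,s)\,dt\,ds$ carried by $\{\theta=\theta(t)\}$. Its back-projection is $\rho(t,x\cdot\theta(t))$, so truncation applies again.

Another example is any $g$ with $g(B(y,r))\le Cr^a$ and $a>d$. Indeed, the set $\{y:\kappa_y(B(z,r))>0\}$ is covered by $Cr^{1-d}$ balls of radius $r$, whence $\mathcal R^*g(B(z,r))\le Cr^a$. Data carried by one instant show that $a=d$ is not enough.

### 2.3. Optimality conditions.

**Proposition 2.1.** *Let $g$ be any datum, and let $u\in\mathcal X_+$ satisfy $0<\mathcal Ru<\infty$ $g$-a.e. Then $u$ solves $(\mathcal P_g)$ if and only if $G(u)\le\|g\|$ and*
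$$\int_\Sigma\frac{\mathcal Rv}{\mathcal Ru}\,dg\le G(v)\qquad\text{for all }v\in\mathcal L .\tag{2.3}$$
*In that case $G(u)=\|g\|$, and (2.3) holds for all $v\in\mathcal X_+$.*

*Proof.* Let $u$ be a solution. Testing (1.1) with $\tau u$ gives $\|g\|\log\tau\le(\tau-1)G(u)$ for all $\tau>0$, so $G(u)=\|g\|$. Testing with $u+\tau v$, $v\in\mathcal L$, gives
$$\int\log(1+\tau\mathcal Rv/\mathcal Ru)\,dg\le\tau G(v).$$
Divide by $\tau$ and let $\tau\to0$ to obtain (2.3).

Conversely, Lemma 2.2(c) with $\sigma=\mathcal R^*(g/\mathcal Ru)$ extends (2.3) to $\mathcal X_+$. Then (1.1) follows from $\log x\le x-1$ and $G(u)\le\|g\|$. □

In particular, for $c>0$, $u$ solves $(\mathcal P_g)$ if and only if $cu$ solves $(\mathcal P_{cg})$.

## 3. Well posedness results.

Existence and stability both rest on a passage to the limit in (2.3).

**Lemma 3.1.** *Let $g_n$ be uniformly diffuse and converge weakly to $g$. If $u_n$ solves $(\mathcal P_{g_n})$, then $(u_n)$ is bounded in $\mathcal X$ and each of its $L^1$ cluster points solves $(\mathcal P_g)$.*

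*Proof.* We have $G(u_n)=\|g_n\|\to\|g\|$. This gives the bound, and $G(u)\le\|g\|$ if $u_n\to u$ in $L^1$ along a subsequence. The limit $g$ is diffuse by Lemma 2.3(b), so $\mathcal Ru<\infty$ $g$-a.e. by (2.2).

Fix $v\in\mathcal L$ and $\delta,\varepsilon>0$, and take $r_0$, $g_n'$, $g'$ as in (1.2). Choose $\varphi\in\mathcal L$ with $\|\varphi\|_{BV}\le\|u\|_{BV}+1$ and $\|\varphi-u\|_1\le r_0$. For large $n$, (2.2) gives
$$\int|\mathcal Ru_n-\mathcal R\varphi|\,dg_n'+\int|\mathcal Ru-\mathcal R\varphi|\,dg'\le C\varepsilon ,$$
with $C$ independent of $\varepsilon$ and $n$. Therefore, replacing $u_n$ and $u$ by $\varphi$ in
$$\int\frac{\mathcal Rv}{\mathcal Ru_n+\delta}\,dg_n\qquad\text{and}\qquad\int\frac{\mathcal Rv}{\mathcal Ru+\delta}\,dg$$
changes each integral by at most $C_{v,\delta}\,\varepsilon$. After this replacement the first integral converges to the second, by Lemma 2.3(a). Using (2.3) for $u_n$ and letting $\varepsilon\to0$, we get
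$$\int\frac{\mathcal Rv}{\mathcal Ru+\delta}\,dg\le G(v).$$
Now let $\delta\to0$. The choice $v=1$ shows that $\mathcal Ru>0$ $g$-a.e., and Proposition 2.1 applies. □

**Theorem 3.1.** *If $g$ is diffuse, in particular if $0\le g\in L^1(\Sigma)$, then $(\mathcal P_g)$ has a solution.*

*Proof.* Let $g^{(k)}\le g$ satisfy (1.2) with $\varepsilon=2^{-k}$. Set
$$g_n=\chi_{\{\mathcal R1\ge1/n\}}\inf_{k\ge n}g^{(k)},$$
the infimum being taken on the densities with respect to $g$. Then $g_n\le g$ and $\|g-g_n\|\to0$. By Lemma 3.1 it is enough to solve $(\mathcal P_{g_n})$ for fixed $n$.

Inequality (2.2) holds for $\mathcal R^*g_n$ with arbitrarily small $\varepsilon$. Hence $\int\mathcal Ru\,dg_n\le CG(u)$ on $\mathcal X_+$. Moreover, $\mathcal Ru_j\to\mathcal Ru$ in $L^1(g_n)$ whenever $u_j$ is bounded in $\mathcal X_+$ and tends to $u$ in $L^1$.

The functional $J(u)=G(u)-\int\log\mathcal Ru\,dg_n$ is finite at $u=1$, and it satisfies $J\ge G/2-C$ because the logarithm grows sublinearly. It is lower semicontinuous along the above sequences, by Fatou's lemma applied to $\mathcal Ru_j-\log\mathcal Ru_j\ge0$. So it has a minimizer of finite energy, and this minimizer satisfies (1.1). □

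We turn to uniqueness.

**Theorem 3.2.** *Two solutions $u,\tilde u$ of $(\mathcal P_g)$ satisfy $\mathcal Ru=\mathcal R\tilde u$ $g$-a.e. They coincide if the absolutely continuous part of $g$ is positive a.e. on $\{y\in\Sigma:\theta\in\Theta\}$, for some $\Theta\subset\mathcal S^{d-1}$ of positive measure.*

*Proof.* Let $q=\mathcal R\tilde u/\mathcal Ru$. Proposition 2.1 gives $\int(q+1/q)\,dg\le2\|g\|$, so $q=1$ $g$-a.e. Under the additional assumption, the Fourier slice theorem shows that for a.e. $t$ the Fourier transform of $(u-\tilde u)(t,\cdot)$ vanishes on a set of positive measure. Being real analytic, it vanishes identically. □

**Theorem 3.3.** *Let $g_n$ be uniformly diffuse and converge weakly to $g$, and let $u_n$ solve $(\mathcal P_{g_n})$. Then a subsequence converges to a solution $u$ of $(\mathcal P_g)$, weakly-$*$ in $BV(Q)$ and strongly in $L^p(Q)$ for $1\le p<\frac{d+1}d$, with $\mathcal N(u_n)\to\mathcal N(u)$. If $u$ is unique, the whole sequence converges.*

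*Proof.* Combine Lemma 3.1 with the compact embeddings of $BV(Q)$. The convergence of $\mathcal N(u_n)$ follows from $G(u_n)=\|g_n\|\to\|g\|=G(u)$. □

Convergence in the KL sense implies convergence in $L^1$, hence uniform diffuseness. Theorem 3.3 thus covers the perturbations considered in [2, Theorem 3.3].

## 4. Necessary conditions via duality.

### 4.1. A dual functional.

Fix a datum $g$, and let $m$ be its marginal on $(0,T)$. Put
$$\tilde G=\mathcal N+\tfrac{c_0}2\|\cdot\|_1 ,$$
so that $\tilde G(u)<G(u)$ for $u\ne0$. We introduce two convex subsets of $L^\infty_+(g)$:

- $P$ consists of the $\phi$ for which there is $M\ge0$ such that $\int\phi\,\mathcal Rv\,dg\le F_\alpha(v)+M\|v\|_1$ for all $v\in\mathcal L$ and $\alpha=\lambda,\mu$;
- $P_0$ consists of the $\psi$ such that $\int\psi\,\mathcal Rv\,dg\le\tilde G(v)$ for all $v\in\mathcal L$.

We have $P_0\subset P$, and $P_0$ is weakly-$*$ closed. Each of the two sets contains the nonnegative minorants of its elements. By Lemma 2.1(a), every $\phi\in P$ has a positive multiple in $P_0$. For $f\in L^\infty_+(g)$ we write $\langle f,\phi\rangle=\int f\phi\,dg$ and
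$$S(f)=\sup_{\phi\in P}\langle f,\phi\rangle\in[0,\infty].$$

If $u$ solves $(\mathcal P_{\rho g})$, the truncations of $\rho/\mathcal Ru$ (taken to be zero where $\rho=0$) belong to $P$ by (2.3). Hence
$$\int\frac{f\rho}{\mathcal Ru}\,dg\le S(f).\tag{4.1}$$

**Lemma 4.1.** *For $f_0,b\in L^\infty_+(g)$,*
$$\sup_{\phi\in P,\ \phi\le b}\langle f_0,\phi\rangle=\min_{0\le f\le f_0}\big\{S(f)+\langle f_0-f,b\rangle\big\}.$$

*Proof.* The left side equals
$$\sup_{\phi\in P}\langle f_0,\min(\phi,b)\rangle=\sup_{\phi\in P}\ \min_{0\le f\le f_0}\{\langle f,\phi\rangle+\langle f_0-f,b\rangle\}.$$
The expression in braces is affine in each variable and weakly-$*$ continuous in $f$, which ranges over a weakly-$*$ compact convex set. The minimax theorem [7] allows us to exchange the supremum and the minimum. □

The next lemma replaces a nearly optimal element of $P$ by one of $P_0$, at the price of discarding part of the time axis.

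**Lemma 4.2 (Thinning).** *Assume that $m$ has no atoms. Let $\phi\in P$, and let $\tau\in(0,1)$ be rational with $\tau\phi\in P_0$. Let $f\in L^\infty_+(g)$ and $\delta>0$ satisfy $S(f)<(1+\delta)\langle f,\phi\rangle$. Then there are $0\le\tilde f\le f$ and $\psi\in P_0$ with $\psi\le\phi$ and*
$$S(\tilde f)<(1+\delta)\langle\tilde f,\psi\rangle,\qquad\langle\tilde f,\psi\rangle\ge\tau^2\langle f,\phi\rangle .$$

*Proof. Step 1: choice of the times.* Write $\tau=K/L$. Cut $(0,T)$ into $jL$ consecutive intervals of equal $m$-measure. For $1\le l\le L$, let $A_{j,l}$ be the union of the intervals whose index is $l$ modulo $L$.

If $(\zeta_l)$ is a Lipschitz partition of unity on $[0,T]$, then
$$\sum_lF_\alpha(\zeta_lv)\le F_\alpha(v)+C_\zeta\|v\|_1,\qquad \mathcal R(\zeta_lv)=\zeta_l\mathcal Rv\qquad(v\in\mathcal L).$$
So $\sum_l\zeta_l\phi_l\in P$ whenever all $\phi_l\in P$. Letting $\zeta_l\to\chi_{A_{j,l}}$ $m$-a.e., we obtain $\sum_lS(\chi_{A_{j,l}}f)\le S(f)$.

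Let $\chi_j(t)$ be the indicator of the union of the $K$ sets $A_{j,l}$ that give the smallest terms in this sum. Since $S$ is subadditive,
$$S(\chi_jf)\le\tau S(f).\tag{4.2}$$
Testing on intervals shows that $\chi_j\to\tau$ weakly-$*$ in $L^\infty(m)$. The same convergence holds in $L^\infty(g)$ and in $L^\infty(\sigma)$, where $\sigma=\mathcal R^*(\phi g)$, because their time marginals are absolutely continuous with respect to $m$.

*Step 2: the thinned multiplier almost belongs to $P_0$.* We claim that
$$\limsup_{j\to\infty}p_j\le1,\qquad p_j:=\sup\Big\{\int\chi_jv\,d\sigma:\ v\in\mathcal L,\ \tilde G(v)\le1\Big\}.\tag{4.3}$$
Take $v_j\in\mathcal L$ with $\tilde G(v_j)\le1$ that realize the upper limit along a subsequence, and split them as in Lemma 2.1(a). We may assume that $v_j^\alpha\to v^\alpha$ in $L^1$. Put $v=v^\lambda+v^\mu\ge0$.

Given $\varepsilon>0$, Lemma 2.1(b) provides $\varphi^\alpha>v^\alpha$ in $W^{1,1}$ such that $\varphi=\varphi^\lambda+\varphi^\mu$ satisfies
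$$\tilde G(\varphi)\le\sum_\alpha F_\alpha(v^\alpha)+\tfrac{c_0}2\|v\|_1+\varepsilon .$$
With $r_j^\alpha=(v_j^\alpha-\varphi^\alpha)_+$, we have $v_j\le\varphi^\vee+\sum_\alpha(r_j^\alpha)^\vee$ everywhere in $Q$. Since $\tau\phi\in P_0$, Lemma 2.2(c) gives
$$\int\chi_j\varphi^\vee d\sigma\to\tau\int\varphi^\vee d\sigma\le\tilde G(\varphi).$$
Next, $r_j^\alpha\to0$ and $\min(v_j^\alpha,\varphi^\alpha)\to v^\alpha$ in $L^1$, and $|\{v_j^\alpha\ge\varphi^\alpha\}|\to0$. Since $\phi\in P$, Lemmas 2.2(c) and 2.1(c) and the semicontinuity of $F_\alpha$ give
$$\int(r_j^\alpha)^\vee d\sigma\le F_\alpha(r_j^\alpha)+o(1)\le F_\alpha(v_j^\alpha)-F_\alpha(v^\alpha)+o(1).$$
Adding these estimates yields $\int\chi_jv_j\,d\sigma\le\tilde G(v_j)+\varepsilon+o(1)$. This proves (4.3).

*Step 3: conclusion.* Set $\tilde f=\chi_jf$ and $\psi=\chi_j\phi/\max(1,p_j)$. Then $\psi\in P_0$, and $\langle\tilde f,\psi\rangle\to\tau\langle f,\phi\rangle>0$. By (4.2), both inequalities hold for large $j$. □

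### 4.2. Necessity for existence.

Atoms of $m$ cannot be thinned, so we treat them separately.

**Lemma 4.3.** *If $m$ has an atom, some restriction of $g$ admits no solution.*

*Proof.* Let $m(\{t_0\})>0$ and $a=\min(\lambda_2(t_0),\mu_2(t_0))$. We first show that for every Borel set $D\subset\Omega$ of small enough measure,
$$2a\int_Du^\vee(t_0,x)\,dx\le\tilde G(u),\qquad u\in\mathcal X_+ .\tag{4.4}$$

Let $|D|\le|\Omega|/2$, and let $v=v^\lambda+v^\mu$ with Lipschitz parts. Put $w^\alpha=\alpha_2v^\alpha$ and
$$V_\alpha=\int_{(0,T)\times D}|\partial_tw^\alpha|,\qquad U_\alpha=\int_Q|\nabla_xw^\alpha|+\int_{(0,T)\times(\Omega\setminus D)}|\partial_tw^\alpha| .$$
By (2.1), $F_\alpha(v^\alpha)\ge V_\alpha+cU_\alpha$ with $c>0$.

Let $b^\alpha(t)$ be the mean of $w^\alpha(t,\cdot)$ over $\Omega\setminus D$, and let $\tilde w^\alpha=w^\alpha-b^\alpha(t_0)$. We have $|b^\alpha(t)-b^\alpha(t_0)|\le CU_\alpha$. The Sobolev–Poincaré inequality on $\Omega$ then gives
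$$\int_0^T\|\tilde w^\alpha(t)\|_{L^{d/(d-1)}(\Omega)}\,dt\le CU_\alpha ,$$
with $C$ independent of $D$. Integrating in time on both sides of $t_0$, we get
$$2\int_D|\tilde w^\alpha(t_0,x)|\,dx\le V_\alpha+C\int_{(0,T)\times D}|\tilde w^\alpha|\le V_\alpha+C|D|^{1/d}U_\alpha .$$
The remainder $v-\sum_\alpha\tilde w^\alpha/\alpha_2$ lies in $\mathcal Z$, so its uniform norm is at most $C(\|v\|_1+U_\lambda+U_\mu)$. Altogether, for small $|D|$,
$$2a\int_D|v(t_0,x)|\,dx\le\sum_\alpha V_\alpha+C|D|^{1/d}\Big(\sum_\alpha U_\alpha+\|v\|_1\Big)\le\sum_\alpha F_\alpha(v^\alpha)+\tfrac{c_0}2\|v\|_1 .$$
By Lemma 2.2(a) this extends to parts in $W^{1,1}$. Applying Lemma 2.1(b) to an optimal splitting of $u$ gives (4.4).

Now let $\tilde g\ne0$ be the restriction of $g|_{\{t=t_0\}}$ to a small neighbourhood of a point of its support. The corresponding hyperplanes meet $\Omega$ inside a thin slab $D$ for which (4.4) holds. Suppose that $u$ solves $(\mathcal P_{\tilde g})$. The measure $\sigma=\mathcal R^*(\tilde g/\mathcal Ru)$ is carried by $\{t_0\}\times D$.

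Test (2.3) with $\zeta(x)(1-|t-t_0|/h)_+/\alpha_2(t)$, where $\zeta\ge0$ is Lipschitz, and let $h\to0$. This gives $\int\zeta\,d\sigma\le2\alpha_2(t_0)\int_\Omega\zeta\,dx$, so $\sigma\le2a\chi_D\,dx$ on the slice. Consequently
$$G(u)=\|\tilde g\|=\int u^\vee d\sigma\le\tilde G(u),$$
which is impossible because $u\neq0$. □

**Theorem 4.1.** *For any fixed weights and any datum $g$, the following are equivalent:*

(i) *$g$ is diffuse;*

(ii) *$(\mathcal P_{\tilde g})$ has a solution for every datum $\tilde g\ll g$;*

(iii) *$(\mathcal P_{\tilde g})$ has a solution for every datum $\tilde g\le g$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume that $g$ is not diffuse. By scaling, it suffices to find $\rho\in L^\infty_+(g)$ such that $(\mathcal P_{\rho g})$ has no solution. By Lemma 4.3 we may assume that $m$ has no atoms.

*Step 1: there is $0\le f\le1$, $f\ne0$, with $S(f)<\infty$.* Suppose not. Lemma 4.1 with $f_0=1$ and a constant $b$ gives
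$$\sup_{\phi\in P,\ \phi\le b}\langle1,\phi\rangle=b\|g\| .$$
We can then choose such a $\phi$ so that $g'=\phi g/b$ has mass arbitrarily close to $\|g\|$. By Lemma 2.2(b),
$$\mathcal R^*g'(B(z,r))\le Cb^{-1}\big(r^d+(M+1)r^{d+1}\big).$$
Taking first $b$ large and then $r_0$ small shows that $g$ is diffuse, a contradiction.

If $S(f)=0$, then (4.1) shows that $(\mathcal P_{fg})$ has no solution. So assume $0<S(f)<\infty$.

*Step 2: iteration.* Let $\varepsilon_k=2^{-k}$. We construct $f\geq f_1\ge f_2\ge\dots\ge0$ and $\psi_k\in P_0$ such that, with $I_k=\langle f_k,\psi_k\rangle$,
$$S(f_k)<(1+\varepsilon_k^2)I_k,\qquad\psi_{k+1}\le(1+\varepsilon_k)\psi_k,\qquad I_{k+1}\ge\frac{1-\varepsilon_k}{(1+\varepsilon_k)^3}I_k .\tag{4.5}$$
To start, choose $\phi\in P$ with $S(f)<(1+\varepsilon_1^2)\langle f,\phi\rangle$, and apply Lemma 4.2 with a small rational $\tau$.

Given $(f_k,\psi_k)$, let $f'$ attain the minimum in Lemma 4.1 for $f_0=f_k$ and $b=(1+\varepsilon_k)\psi_k$. This minimum is at most $S(f_k)$, and $S(f')\ge\langle f',\psi_k\rangle$. Hence
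$$I_k+\varepsilon_k\langle f_k-f',\psi_k\rangle\le(1+\varepsilon_k^2)I_k ,$$
and so $S(f')\ge\langle f',\psi_k\rangle\ge(1-\varepsilon_k)I_k>0$.

For $\phi\le b$ we have $\langle f',\phi\rangle\ge\langle f_k,\phi\rangle-\langle f_k-f',b\rangle$. By Lemma 4.1, the supremum of the right side over such $\phi\in P$ equals $S(f')$. We can therefore choose $\phi\in P$ with $\phi\le b$ and
$$S(f')<(1+\varepsilon_{k+1}^2)\langle f',\phi\rangle .$$
For $\tau=1/(1+\varepsilon_k)$ we have $\tau\phi\le\psi_k$, so $\tau\phi\in P_0$. Lemma 4.2 applied to $(f',\phi)$ gives $(f_{k+1},\psi_{k+1})$, and (4.5) holds.

*Step 3: the limit.* By (4.5), the $\psi_k$ are bounded in $L^\infty(g)$ and $\inf_kI_k>0$. We have $f_k\downarrow f_\infty$ in $L^1(g)$, and a subsequence of $\psi_k$ converges weakly-$*$ to some $\psi\in P_0$. Along this subsequence $I_k\to I:=\langle f_\infty,\psi\rangle>0$. Since $S$ is monotone, $S(f_\infty)\le I$.

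Let $\tilde g=f_\infty\psi g$, which has mass $I$, and suppose that $u$ solves $(\mathcal P_{\tilde g})$. By (4.1),
$$\int\frac{f_\infty}{\mathcal Ru}\,d\tilde g\le I .$$
Since $\psi\in P_0$, Lemma 2.2(c) and Proposition 2.1 give
$$\int\frac{\mathcal Ru}{f_\infty}\,d\tilde g\le\int\psi\,\mathcal Ru\,dg\le\tilde G(u)<G(u)=I .$$
The sum of the two integrands is at least $2$, a contradiction. □

Theorem 4.1 concerns all the data dominated by $g$. We do not assert that every non-diffuse datum is itself without a solution.

### 4.3. Necessity for stability.

For $\gamma>0$, let $(\mathcal P_g^\gamma)$ and $G_\gamma$ be defined with $\gamma\mathcal N$ in place of $\mathcal N$. This amounts to multiplying the weights by $\gamma$, so all previous results apply.

**Theorem 4.2.** *Let $g\in L^1(\Sigma)$ be positive a.e., and let $u^\gamma$ be the unique solution of $(\mathcal P_g^\gamma)$. Let $g_n$ be diffuse data converging weakly to $g$. The following are equivalent:*

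(i) *$(g_n)$ is uniformly diffuse;*

(ii) *for every $\gamma>0$, every sequence of solutions of $(\mathcal P^\gamma_{g_n})$ converges to $u^\gamma$ in $L^1(Q)$;*

(iii) *for every $\gamma\in(0,1]$, some sequence of solutions of $(\mathcal P^\gamma_{g_n})$ converges to $u^\gamma$ in $L^1(Q)$.*

*Proof.* By Section 3, only (iii)⇒(i) remains to be proved. The constants below do not depend on $\gamma$ or $n$.

*Step 1: $\liminf_{\gamma\to0}\gamma\|u^\gamma\|_{BV}=0$.* Let $w_k=u^{2^{-k}}$ and $f_k=\mathcal Rw_k$. Test (1.1) for $w_{k+1}$ with $w_k$, and use $G_\gamma(u^\gamma)=\|g\|$. This gives
$$\int\log(f_k/f_{k+1})\,dg\le-2^{-k-1}\mathcal N(w_k).$$
By (2.3), $\int f_K/f_0\,dg\le2^K\|g\|$. The $f_K$ are bounded in $L^1(\Sigma)$, so the set $Z_K=\{f_K>Kf_0\}$ satisfies $g(Z_K)\to0$. On $Z_K$ we use $\log x\le K+2^{-K}x$, and we obtain
$$\sum_{k=0}^{K-1}2^{-k-1}\mathcal N(w_k)\le\int\log\frac{f_K}{f_0}\,dg\le\|g\|\log K+Kg(Z_K)+\|g\|=o(K).$$
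Since $\|w_k\|_1\le\|g\|/c_0$, the claim follows.

*Step 2: construction of $g_n'$.* Fix $\gamma\le1$, and write $u=u^\gamma$ and $\omega=\gamma(\|u\|_{BV}+1)$. Let $u_n\to u$ be given by (iii). From $G_\gamma(u_n)=\|g_n\|\to G_\gamma(u)$ we get $\mathcal N(u_n)\to\mathcal N(u)$. Hence $\gamma\|u_n\|_{BV}\le C\omega$ for large $n$.

Choose $\varphi\in\mathcal L$ with $\|\varphi\|_{BV}\le\|u\|_{BV}+1$ and $\|\varphi-u\|_1\le\gamma$. Where $\mathcal Ru_n>2\mathcal R\varphi$, we have $\mathcal R|u_n-\varphi|\ge\frac12\mathcal Ru_n$. So (2.3) gives, for large $n$,
$$g_n\{\mathcal Ru_n>2\mathcal R\varphi\}\le2G_\gamma(|u_n-\varphi|)\le C\omega .$$
The set $E=\{\mathcal R\varphi\ge\gamma^{-1/2}\}$ has Lebesgue measure at most $C\gamma^{1/2}$. By weak convergence and Lemma 2.3(a), $\limsup_ng_n(E)\le g(E)$.

Let $g_n'$ be the restriction of $g_n$ to $\{\mathcal Ru_n\le2\gamma^{-1/2}\}$. Then
$$\limsup_n\|g_n-g_n'\|\le C\omega+g(E).$$
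Moreover $g_n'\le2\gamma^{-1/2}g_n/\mathcal Ru_n$. By (2.3) and Lemma 2.2(b),
$$\mathcal R^*g_n'(B(z,r))\le C\gamma^{-1/2}(\gamma r^d+r^{d+1})\le C\gamma^{1/2}r^d\qquad\text{for }r\le\gamma .$$
By Step 1 and the integrability of $g$, we can make $\gamma$, $\omega$ and $g(E)$ arbitrarily small together. This proves (1.2) for large $n$. The finitely many remaining $g_n$ are diffuse, so it suffices to decrease $r_0$. □

### 4.4. Application to binned counts.

Let $y_1,y_2,\dots$ be independent events with a bounded, a.e. positive probability density $g$ on $\Sigma$, and let $h_n\to0$. For each $n$, fix a partition of $\mathbb R\times\mathcal S^{d-1}\times\mathbb R$ into bins $I\times\Theta\times I'$. Here $I$ and $I'$ are intervals of length $h_n$, and $\Theta$ is a Borel set of positive measure and diameter at most $h_n$. The histogram $g_n$ spreads mass $1/n$ uniformly over the bin of each $y_i$, $i\le n$. Bins not contained in $\Sigma$ are discarded.

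**Corollary 4.1.** *If $nh_n\to\infty$, then almost surely, for every $\gamma>0$, all sequences of solutions of $(\mathcal P_{g_n}^\gamma)$ converge to $u^\gamma$ in $L^1(Q)$. Otherwise, almost surely there is $\gamma\in(0,1]$ for which none does.*

*Proof.* By the law of large numbers, $g_n\to g$ almost surely against $C_c(\Sigma)$. Since $\|g_n\|\le\|g\|$, the convergence is weak. By Theorem 4.2 it remains to decide uniform diffuseness.

- **If $nh_n\le K$ along a subsequence.** The measure $\mathcal R^*g_n$ is carried by $Cnh_n^{1-d}$ balls of radius $h_n$. Condition (1.2) would give $\int\mathcal R1\,dg_n\le C(K+1)\varepsilon$ for large $n$ in the subsequence. For small $\varepsilon$, this contradicts $\int\mathcal R1\,dg_n\to\int\mathcal R1\,dg>0$.

- **If $nh_n\to\infty$.** Fix $\varepsilon>0$ and let $h_n\le r\le1$. An event contributes to $\mathcal R^*g_n(B((t,x),r))$ only if $|t_i-t|\le Cr$ and $|s_i-x\cdot\theta_i|\le Cr$. This has probability at most $Cr^2$. By the binomial tail bound, at least $\varepsilon nr$ events contribute with probability at most
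$$(Cr/\varepsilon)^{\varepsilon nr}\le r^{\varepsilon nr/2},$$
provided $r\le r_0(\varepsilon)\le1/2$.

  For each dyadic $r\in[h_n,r_0]$, cover $Q$ by a grid of $Cr^{-d-1}$ balls of radius $r$. For large $n$ we have $\varepsilon nr/2-d-2\ge\varepsilon nr/4\ge4$. Distinguishing $r\le n^{-1/2}$ from $r>n^{-1/2}$, the sum of the above probabilities over all these balls is at most $C(n^{-2}+2^{-\varepsilon\sqrt n/4})$.

  By the Borel–Cantelli lemma, almost surely for large $n$, at most $C\varepsilon nr$ events contribute to any ball of radius $r\in[h_n,r_0/2]$. Each contributes at most $Cr^{d-1}/n$, so $\mathcal R^*g_n(B(z,r))\le C\varepsilon r^d$. For $r<h_n$, at most $C\varepsilon nh_n$ events contribute, each at most $Cr^{d-1}(r/h_n)^2/n$, and the same bound holds. The finitely many remaining $g_n$ are bounded functions. Letting $\varepsilon$ run through a sequence tending to zero completes the proof. □

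**Remark 4.1.** If $nh_n^{d+1}\to0$, the measure of $\{g_n>0\}$ tends to zero, and $\|g_n-g\|_{L^1}\to2$ almost surely. So throughout the range $n^{-1}\ll h_n\ll n^{-1/(d+1)}$ the reconstructions converge, although the data converge neither in $L^1$ nor in the KL sense.

## 5. Conclusion.

For the Poisson–Radon model, one condition on the back-projection governs both existence and stability:

- diffuseness of $g$ is equivalent to existence for all data dominated by $g$;
- for diffuse data with a positive integrable weak limit, uniform diffuseness is equivalent to stability for all regularization parameters.

It remains open to identify the relaxed problem for non-diffuse data, and to describe the limit of the binned reconstructions when $nh_n$ tends to a finite positive value.

## REFERENCES

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

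[2] M. Bergounioux and E. Papoutsellis, *An Inf-Convolution BV type model for dynamic reconstruction*, preprint hal-01401408v1, 2016. Revised as *An anisotropic inf-convolution BV type model for dynamic reconstruction*, SIAM J. Imaging Sci., 11 (2018). Theorem numbers refer to the preprint.

[3] K. Bredies and M. Holler, *Higher-order total variation approaches and generalisations*, Inverse Problems, 36 (2020), 123001.

[4] M. Carriero, G. Dal Maso, A. Leaci, and E. Pascali, *Relaxation of the non-parametric Plateau problem with an obstacle*, J. Math. Pures Appl., 67 (1988), pp. 359–396.

[5] R. Delaware, *Every set of finite Hausdorff measure is a countable union of sets whose Hausdorff measure and content coincide*, Proc. Amer. Math. Soc., 131 (2003), pp. 2537–2542.

[6] A. Detaille and A. C. Ponce, *A decomposition for Borel measures $\mu\le\mathcal H^s$*, Real Anal. Exchange, 48 (2023).

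[7] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA, 39 (1953), pp. 42–47.

[8] T. Hohage and F. Werner, *Inverse problems with Poisson data: statistical regularization theory, applications and algorithms*, Inverse Problems, 32 (2016), 093001.

[9] M. Holler, R. Huber, and F. Knoll, *Coupled regularization with multiple data discrepancies*, Inverse Problems, 34 (2018), 084003; arXiv:1711.11512.

[10] M. Holler and K. Kunisch, *On infimal convolution of TV-type functionals and applications to video and image reconstruction*, SIAM J. Imaging Sci., 7 (2014), pp. 2258–2300.

[11] I. Karatzas and C. Kardaras, *The numéraire portfolio in semimartingale financial models*, Finance Stoch., 11 (2007), pp. 447–493.

[12] M. Mauritz and B. Wirth, *Convergence of Poisson point processes and of optimal transport regularization with application in variational analysis of PET reconstruction*, preprint, 2024.

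[13] N. G. Meyers and W. P. Ziemer, *Integral inequalities of Poincaré and Wirtinger type for BV functions*, Amer. J. Math., 99 (1977), pp. 1345–1360.

[14] E. Resmerita and R. S. Anderssen, *Joint additive Kullback–Leibler residual minimization and regularization for linear inverse problems*, Math. Methods Appl. Sci., 30 (2007), pp. 1527–1544.

[15] T. Schmidt, *Isoperimetric conditions, lower semicontinuity, and existence results for perimeter functionals with measure data*, Math. Ann., 2025.

[16] W. P. Ziemer, *Weakly Differentiable Functions*, Springer, 1989.
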